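\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}

\title{Exact ensemble tracking for neural differential equations
with frozen hidden layers of minimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider neural differential equations in $\R^d$ whose hidden layers are
frozen, so that only the outer matrix is controlled. We ask how wide the last
hidden layer must be if the system is to follow, exactly and simultaneously,
any $N$ trajectories in a cube that keep a prescribed distance from each
other. This is Borsuk's problem on $N$-regular maps, restricted to separated
nodes. For general $d$ and $N$, the known constructions need about $(d+1)N$
functions.

We prove that $d(N-1)+1$ neurons in the second layer of a $\tanh$ network
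suffice, for all $d$ and $N$ and for every positive distance. If $d$ and $N$
are powers of two, this is the exact minimum for small distances, over all
depths and all continuous activation functions. If only $d$ is a power of two,
it exceeds the minimum by at most $(d-1)\log_2 N$. We also obtain exact values
for vector-valued and for complex interpolation. In the construction, the first
layer places the nodes on incomparable scales, which removes one parameter per
node from the dimension count.
\end{abstract}

\section{Introduction}

In \cite{gugat}, Gugat obtains exact ensemble controls for neural differential
equations without any optimization. He prescribes $N$ disjoint trajectories and
computes the outer weights of a network of depth two from a linear system at
each time. We study how wide a network has to be if this method is to work with
hidden layers that are chosen once and for all. Our system is
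\begin{equation}
\label{ode}
y'(t) = L\, y(t) + W(t)\, \Phi(y(t)),
\end{equation}
where $L$ is a $d\times d$ matrix, the control $W(t)$ is a $d\times p$ matrix,
and $\Phi$ is a fixed map with values in $\R^p$. The main example is
\begin{equation}
\label{network}
\Phi(y) = \sigma\left(A^{(2)}\, \sigma(A^{(1)} y + b^{(1)}) + b^{(2)}\right),
\qquad \sigma = \tanh .
\end{equation}

Ensemble control of neural differential equations \cite{chen} is usually
studied with prescribed end points only. In that case the number of controls
need not grow with $N$, see \cite{agrachev}, \cite{cuchiero},
\cite{ruizbalet}, \cite{interplay}. Recent results with weights that are
constant in time are given in \cite{liverani} and \cite{liu}. Tracking is more
demanding, because all $N$ velocities have to be produced at the same instant.
In \cite{gugat} this is achieved with $2N$ neurons in the second layer, which
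form $N$ bump functions centred on the desired trajectories. The centres are
biases of the first layer, so the hidden layers depend on the ensemble. We
require a single map $\Phi$ for all ensembles. Like the scaling parameters in
\cite{gugat}, it may depend on $d$, $N$ and the minimal distance $\Delta$.

To state the problem, fix $T>0$ and a cube $Q=[-R,R]^d$. Points are called
\emph{$\Delta$-separated} if their pairwise distances in the maximum norm are
at least $\Delta$. An \emph{$(N,\Delta)$-ensemble} consists of continuously
differentiable trajectories $y^1,\ldots,y^N:[0,T]\to Q$ that are
$\Delta$-separated at every time. We say that $\Phi$ \emph{tracks} the ensemble
if there is a bounded measurable control $W$ for which every $y^j$ solves
(\ref{ode}). Let $p^*(d,N)$ be the smallest $p$ such that, for every
$\Delta>0$, some continuous map $\Phi:Q\to\R^p$ tracks all
$(N,\Delta)$-ensembles. This definition imposes no architecture on $\Phi$.

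The linear system for $W(t)$ is solvable for all velocities exactly if the
vectors $\Phi(y^1(t)),\ldots,\Phi(y^N(t))$ are linearly independent. Continuous
maps that send any $N$ distinct points to independent vectors are called
\emph{$N$-regular}. The search for the smallest target dimension of such maps
goes back to Borsuk \cite{borsuk}, see also \cite{brs}. Let $\alpha(N)$ be the
number of ones in the binary expansion of $N$. If $d$ is a power of two, an
$N$-regular map on $\R^d$ needs
\begin{equation}
\label{chisholm}
p \geq dN-(d-1)\,\alpha(N).
\end{equation}
This is due to Cohen and Handel \cite{cohenhandel} for $d=2$ and to Chisholm
\cite{chisholm} in general. For lower bounds in other dimensions see
\cite{bcclz}.

On the constructive side, a linear relation between $N$ points has $(d+1)N$
parameters, and general position gives $p=(d+1)N$. For dimension counts of this
kind with neural networks see \cite{amir}. The best general bound that we know
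is $p=(d+1)(N-1)$, proved by Buczy\'nski, Januszkiewicz, Jelisiejew and
Micha{\l}ek \cite{bjjm} by means of punctual Hilbert schemes. They reach
$d(N-1)+1$ for $N\leq 9$ and for $d\leq 2$, and their result for $\mathbb{C}^2$
also covers $d=4$. They conjecture that the corresponding value is the answer
over the complex numbers. For $d=8,16,\ldots$ and large $N$, a gap of about $N$
remains between their bound and (\ref{chisholm}).

Our main result (Theorem \ref{thm4} in Section \ref{sec:exact}) removes this
gap of order $N$ for separated nodes. We show that
\[
p^*(d,N)\leq d(N-1)+1 \qquad \mbox{for all $d$ and $N$,}
\]
and that this width is attained by a network of the form (\ref{network}). The
bound (\ref{chisholm}) persists for separated nodes. Therefore
\[
p^*(d,N)= d(N-1)+1 \qquad \mbox{if $d$ and $N$ are powers of two,}
\]
and $p^*(d,N)/N\to d$ as $N\to\infty$ whenever $d$ is a power of two. The width
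does not depend on $\Delta$, but the weights do. In particular, we do not solve
the classical problem, which asks for one map that works for all distances.

Two nodes in the plane already show why $N$ neurons are not enough. Let $d=2$
and $p=N=2$, and move a point $y$ along half of a small circle around the
origin. Then $y$ and $-y$ change places, so $\det(\Phi(y),\Phi(-y))$ changes
sign and has a zero. At such a position, most pairs of velocities cannot be
produced. This is the argument of Mairhuber \cite{mairhuber}, and it applies to
every depth.

We take from \cite{bjjm} the idea of shrinking the domain, so that only limits
of linear relations have to be avoided. The new step is to distort one
coordinate first, in such a way that separated values become numbers whose
logarithms have different orders of magnitude. Each of these numbers lowers the
dimension of the set of limits by one. The algebraic fact behind this, Lemma
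\ref{lemma2}, is an elementary form of Abhyankar's inequality for valuations
\cite{abhyankar}. Rapidly stretched coordinates have been used for other
purposes in discrete geometry, see \cite{bukh}.

Section \ref{sec:auxil} constructs the distortion and estimates the dimension
of the set of limits. Section \ref{sec:interp} solves the static interpolation
problem and contains the matching lower bound. The tracking result follows in
Section \ref{sec:exact}. Section \ref{sec:exa} gives explicit features of the
slightly larger width $dN$.

\section{Auxiliary functions that separate scales}
\label{sec:auxil}

Let $K\geq 2$ and $\Delta>0$. We call a continuous function
$h:[-R,R]\to(0,1/K]$ \emph{$(K,\Delta)$-steep} if
\begin{equation}
\label{steep}
h(s)\leq h(s')^K \qquad \mbox{whenever } s'\geq s+\Delta .
\end{equation}
Such functions can be built with one hidden layer, or with two hidden layers of
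one neuron each.

\begin{lem}
\label{lemma1}
Let $K\geq 2$ and $\Delta>0$.
\begin{enumerate}
\item There is a $(K,\Delta)$-steep function that is the sum of a constant and
a linear combination of $\lceil 4R/\Delta\rceil$ functions of the form
$\tanh(\gamma(s-s_j))$.
\item For suitable $\gamma_1,\gamma_2>0$, the function $h=1-\tanh\circ\, g$
with $g(s)=\gamma_2\,(1-\tanh(\gamma_1(s+R)))$ is $(K,\Delta)$-steep.
\end{enumerate}
\end{lem}
\textbf{Proof:}
\emph{1.} Put $n=\lceil 4R/\Delta\rceil$ and $s_j=-R+j\Delta/2$. Define
$H_n=1/(2K)$ and $H_{j-1}=H_j^K/2$ for $j=n,\ldots,1$. The function
\[
h(s)=H_0+\sum_{j=1}^n (H_j-H_{j-1})\,\frac{1+\tanh(\gamma(s-s_j))}{2}
\]
is increasing and has values in $(H_0,H_n)$. For $\gamma\to\infty$ we have
$h(s_j-\Delta/4)\to H_{j-1}$ and $h(s_j+\Delta/4)\to H_j$. Hence for large
$\gamma$,
\[
h(s_j-\Delta/4)\leq h(s_j+\Delta/4)^K,\qquad j=1,\ldots,n.
\]
If $s,s'\in[-R,R]$ and $s'\geq s+\Delta$, then one of the points
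$s_1,\ldots,s_n$ lies in $[s+\Delta/4,\,s'-\Delta/4]$. Now (\ref{steep})
follows from monotonicity.

\emph{2.} For $x\geq0$ we have $e^{-2x}\leq 1-\tanh x\leq 2e^{-2x}$. With
$\gamma_1=\ln(4K)/(2\Delta)$ this gives $g(s)\geq 2K\,g(s')$ for
$s'\geq s+\Delta$. Choose $\gamma_2$ so large that $g\geq\ln K$ on $[-R,R]$.
Then $e^{-2g}\leq h\leq e^{-g}\leq 1/K$, and
$h(s)\leq e^{-g(s)}\leq e^{-2Kg(s')}\leq h(s')^K$.
\hfill$\Box$

\medskip
We use the dimension theory of semialgebraic sets, see \cite{bcr}. The
dimension is unchanged by Zariski closure. It cannot increase under a
semialgebraic map, and it is preserved by an injective one. It is at most the
dimension of the image plus the largest dimension of a fibre. Finally, a set of
dimension greater than $m$ has a projection to $m+1$ of the coordinates with
nonempty interior.

The next lemma says that variables which tend to zero on separated scales do
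not contribute to the dimension of a set of limits.

\begin{lem}
\label{lemma2}
Let $G:\R^m\times\R^n\to\R^M$ be a polynomial map. There is an algebraic set
$Z\subset\R^M$ of dimension at most $m$ with the following property. Let
$u_\nu\in\R^m$ be any sequence, possibly unbounded, and let
$\tau_\nu=(\tau_\nu^1,\ldots,\tau_\nu^n)\in(0,1)^n$ satisfy
\begin{equation}
\label{scales}
\tau_\nu\to0,\qquad
\frac{\ln\tau_\nu^{j+1}}{\ln\tau_\nu^{j}}\to\infty\quad (1\leq j<n).
\end{equation}
If $G(u_\nu,\tau_\nu)$ converges, then its limit lies in $Z$.
\end{lem}
\textbf{Proof:}
For $M\leq m$ take $Z=\R^M$. Otherwise let $I$ be a set of $m+1$ indices, and
let $G_I$ consist of the corresponding components of $G$. Together with the $n$
components of $\tau$, these are $m+n+1$ polynomials in $m+n$ variables. So they
are algebraically dependent. This means that there is an identity
\begin{equation}
\label{dependence}
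\sum_{\beta}\tau^\beta\, P_{I,\beta}(G_I(u,\tau))=0,
\end{equation}
where $\beta$ runs through a nonempty finite set of multi-indices and the
$P_{I,\beta}$ are nonzero polynomials.

Order the multi-indices lexicographically, with the last entry as the most
significant one, and let $\beta(I)$ be the smallest that occurs. For every
other $\beta$, the last nonzero entry of $\beta-\beta(I)$ is positive. Thus
(\ref{scales}) gives $\tau_\nu^{\beta-\beta(I)}\to0$. Suppose that
$G(u_\nu,\tau_\nu)\to \ell$. We divide (\ref{dependence}) by
$\tau_\nu^{\beta(I)}$ and pass to the limit. The result is
$P_{I,\beta(I)}(\ell_I)=0$.

Let $Z$ be defined by these equations for all $I$. It does not depend on the
sequences. None of its projections to $m+1$ coordinates has interior points, so
$\dim Z\leq m$.
\hfill$\Box$

\subsection{A result on limits of point evaluations}

We allow functions with values in $\R^r$. The case $r=1$ corresponds to
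(\ref{ode}), and the case $r=d$ to frozen vector fields with scalar controls.
Fix $d,r,N\geq1$ and put
\begin{equation}
\label{p0}
q=d+r-1,\qquad p_0=qN-(d-1).
\end{equation}
We say that $V_1,\ldots,V_p:Q\to\R^r$ \emph{interpolate at} $y^1,\ldots,y^n$ if
the equations
\begin{equation}
\label{interpolation}
\sum_{m=1}^p u_m\,V_m(y^j)=v^j,\qquad j=1,\ldots,n,
\end{equation}
have a solution $u\in\R^p$ for all $v^1,\ldots,v^n\in\R^r$. By duality, this
holds exactly if the equations
\begin{equation}
\label{dual}
\sum_{j=1}^n c^j\cdot V_m(y^j)=0,\qquad m=1,\ldots,p,
\end{equation}
with $c^j\in\R^r$ force $c^1=\ldots=c^n=0$. The family is
\emph{$(N,\Delta)$-interpolating} if it interpolates at every
$\Delta$-separated set of at most $N$ points of $Q$.

Let $\Pol_k$ be the space of $\R^r$-valued polynomials on $\R^d$ of degree less
than $k$ in each variable, and put $\Pol=\Pol_{2N}$. For smooth
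$f:\R^d\to\R^r$ define
\[
\Pi f=\sum_{0\leq \beta_1,\ldots,\beta_d<N}
\frac{\partial^\beta f(0)}{\beta!}\,x^\beta\;\in\Pol_N .
\]
A functional $\mu(f)=\sum_{j=1}^n c^j\cdot f(x^j)$ with $n\leq N$ is called
\emph{$N$-atomic}, with \emph{atoms} $x^j$. We fix a Euclidean norm on the dual
space $\Pol^*$ and write $\|\mu\|$ for the norm of the restriction of $\mu$ to
$\Pol$. The following estimate is uniform in the weights $c^j$, even if atoms
collide.

\begin{lem}
\label{lemma3}
Let $f:\R^d\to\R^r$ be smooth and let $\rho>0$. There is a constant $C$ such
that every $N$-atomic $\mu$ with atoms in $[-\varepsilon,\varepsilon]^d$,
$\varepsilon\leq\rho$, satisfies
\[
|\mu(f)|\leq C\,\|\mu\|,\qquad
|\mu(f)-\mu(\Pi f)|\leq C\,\varepsilon\,\|\mu\| .
\]
\end{lem}
\textbf{Proof:}
By adding atoms of weight zero, we may assume $n=N$. Let $I_i$ be Newton
interpolation in the $i$-th variable at the nodes $x_i^1,\ldots,x_i^N$, counted
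with multiplicity. The polynomial $If=I_1\cdots I_df\in\Pol_N$ agrees with $f$
on the product grid, which contains the atoms. Hence $\mu(f)=\mu(If)$. By the
Hermite--Genocchi formula for divided differences, the coefficients of $If$ are
smooth functions of $(x^1,\ldots,x^N)\in\R^{dN}$. If all $x^j$ are zero, then
$If=\Pi f$. Both estimates follow.
\hfill$\Box$

\medskip
Write $y=(\bar y,s)$ with $\bar y\in[-R,R]^{d-1}$ and $s\in[-R,R]$. Our
distortion of the cube is
\begin{equation}
\label{psi}
\psi(y)=\bigl(\varepsilon\,\zeta(\bar y),\;h(s)\bigr),
\end{equation}
where $\zeta:[-R,R]^{d-1}\to[-1,1]^{d-1}$ is a fixed continuous injective map
and $h$ is steep.

\begin{thm}
\label{thm1}
There is an algebraic cone $Z_0\subset\Pol^*$ with $\dim Z_0\leq p_0$, whose
elements satisfy $\ell=\ell\circ\Pi$, and which has the following property. Let
$f_1,\ldots,f_p:\R^d\to\R^r$ be smooth, and assume that
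\begin{equation}
\label{avoid}
\ell\in Z_0,\quad \ell(\Pi f_1)=\ldots=\ell(\Pi f_p)=0
\qquad\Longrightarrow\qquad \ell=0 .
\end{equation}
Then there is $\varepsilon_0>0$ such that for all
$\varepsilon\in(0,\varepsilon_0]$ and $\Delta>0$ there is $K\geq2$ for which
the family $f_1\circ\psi,\ldots,f_p\circ\psi$ is $(N,\Delta)$-interpolating
whenever $h$ is $(K,\Delta)$-steep.
\end{thm}
\textbf{Proof:}
\emph{1. The set of limits.}
Consider a sequence of functionals
\[
\mu_\nu(f)=\sum_{j=1}^n c_\nu^j\cdot f(z_\nu^j,\tau_\nu^j),\qquad
z_\nu^j\in\R^{d-1},\quad \tau_\nu^j\in(0,1),
\]
with a fixed $n\leq N$. We call it \emph{admissible} if
\begin{enumerate}
\item[(a)] $z_\nu^j$ converges to a point $z^j$ and $\tau_\nu^j\to0$ for every
$j$;
\item[(b)] for $j\neq l$ with $z^j=z^l$, the quotient
$\ln\tau_\nu^j/\ln\tau_\nu^l$ tends to $0$ or to $\infty$;
\item[(c)] the restrictions of the $\mu_\nu$ to $\Pol$ converge.
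\end{enumerate}
Let $Y\subset\Pol^*$ be the set of all limits in (c), and let $Z$ be its
Zariski closure.

\emph{2. We show that $\dim Z\leq qN$.}
Take an admissible sequence with limit $\ell$. Divide the indices into clusters
according to the value of $z^j$, and let $\mu_{\nu,S}$ be the part of $\mu_\nu$
that belongs to the cluster $S$. Choose a smooth function $\chi(z)$ that equals
one near the limit point of $S$ and zero near the other limit points. For large
$\nu$ we have $\mu_{\nu,S}(f)=\mu_\nu(\chi f)$. By Lemma \ref{lemma3}, this is
bounded in $\nu$ for each $f\in\Pol$. Along a subsequence, every $\mu_{\nu,S}$
therefore has a limit $\ell_S\in\Pol^*$, and $\ell=\sum_S\ell_S$.

Let $S$ have $k$ elements. The restriction of $\mu_{\nu,S}$ to $\Pol$ is given
by a polynomial map that depends only on $k$. Its arguments are the $qk$
entries of the $c_\nu^j$ and $z_\nu^j$, and the $k$ numbers $\tau_\nu^j$, where
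$j\in S$. By (a) and (b), we can number the elements of $S$ so that
(\ref{scales}) holds. Lemma \ref{lemma2} shows that $\ell_S$ lies in an
algebraic set $Z^{(k)}$ of dimension at most $qk$, which does not depend on the
sequence. Hence $Y$ is contained in the union of the finitely many sums
\[
Z^{(k_1)}+\ldots+Z^{(k_i)},\qquad k_1+\ldots+k_i\leq N .
\]
Each of them is semialgebraic and has dimension at most $qN$.

\emph{3. The cone $Z_0$.}
For $v\in\R^{d-1}$ define a linear automorphism $S_v$ of $\Pol^*$ by
$(S_v\ell)(f)=\ell(f(\,\cdot+(v,0)))$. The set $Y$ is invariant under the maps
$S_v$ and under multiplication by real numbers. So the same is true of $Z$. Put
\[
Z_0=\{\ell\in Z:\ \ell=\ell\circ\Pi\}.
\]
We claim that $(v,\ell)\mapsto S_v\ell$ is injective on
$\R^{d-1}\times(Z_0\setminus\{0\})$. Since the $S_v$ form a group, it suffices
to show that $S_v\ell=\ell'$ with $\ell,\ell'\in Z_0$ and $v\neq0$ implies
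$\ell'=0$.

Choose $i$ with $v_i\neq0$ and let $f\in\Pol_N$. Hermite interpolation in the
variable $x_i$ yields $g\in\Pol$ such that $g-f$ is divisible by $x_i^N$ and
$g$ is divisible by $(x_i-v_i)^N$. Then $\Pi g=f$ and
$\Pi(g(\,\cdot+(v,0)))=0$. Therefore
\[
\ell'(f)=\ell'(g)=(S_v\ell)(g)=0 .
\]
Thus $\ell'=\ell'\circ\Pi=0$, which proves the claim. The image of our
injective map lies in $Z$, so $\dim Z_0\leq qN-(d-1)=p_0$.

\emph{4. The choice of $\varepsilon_0$.}
We claim that for some $\varepsilon_0>0$ there is no admissible sequence with
atoms in $[-\varepsilon_0,\varepsilon_0]^d$ such that
\begin{equation}
\label{bad}
\|\mu_\nu\|=1,\qquad \mu_\nu(f_1)=\ldots=\mu_\nu(f_p)=0
\qquad\mbox{for all }\nu .
\end{equation}
Otherwise, for every $\varepsilon\in(0,1]$ there is such a sequence with atoms
in $[-\varepsilon,\varepsilon]^d$. Its limit $\ell_\varepsilon\in Z$ has norm
one. By Lemma \ref{lemma3}, as $\varepsilon\to0$,
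\[
\ell_\varepsilon(\Pi f_m)=O(\varepsilon)\quad(1\leq m\leq p),\qquad
\ell_\varepsilon(f-\Pi f)=O(\varepsilon)\quad(f\in\Pol).
\]
Since $Z$ is closed, an accumulation point of the $\ell_\varepsilon$ for
$\varepsilon\to0$ is an element of $Z_0$ of norm one that vanishes on all
$\Pi f_m$. This contradicts (\ref{avoid}).

\emph{5. The choice of $K$.}
Fix $\varepsilon\leq\varepsilon_0$ and $\Delta>0$, and suppose that no $K$
works. Then for every integer $\nu\geq\max(2,1/\varepsilon_0)$ there are a
$(\nu,\Delta)$-steep function $h_\nu$, at most $N$ points
$y_\nu^j=(\bar y_\nu^j,s_\nu^j)\in Q$ that are $\Delta$-separated, and weights
$c_\nu^j$, not all zero, such that
\[
\mu_\nu(f)=\sum_j c_\nu^j\cdot
f\bigl(\varepsilon\zeta(\bar y_\nu^j),\,h_\nu(s_\nu^j)\bigr)
\]
vanishes on $f_1,\ldots,f_p$. The atoms lie in
$[-\varepsilon_0,\varepsilon_0]^d$. They are distinct, because $\zeta$ is
injective and because of (\ref{steep}). So $\mu_\nu$ does not vanish on all
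smooth functions, and Lemma \ref{lemma3} gives $\|\mu_\nu\|>0$. We normalize to
$\|\mu_\nu\|=1$.

Along a subsequence, the number of points is constant, the points $y_\nu^j$
converge, and (c) holds. Condition (a) holds since $h_\nu\leq1/\nu$. To check
(b), let $z^j=z^l$ with $j\neq l$. The injectivity of $\zeta$ gives
$\bar y_\nu^j-\bar y_\nu^l\to0$. For large $\nu$, the separation must therefore
come from the last coordinate. After exchanging $j$ and $l$ if necessary, we
have $s_\nu^l\geq s_\nu^j+\Delta$ for large $\nu$, and (\ref{steep}) yields
\[
\frac{\ln h_\nu(s_\nu^j)}{\ln h_\nu(s_\nu^l)}\geq\nu .
\]
So the subsequence is admissible and satisfies (\ref{bad}). This contradicts
Step 4.
\hfill$\Box$

\section{Neural interpolation with frozen hidden layers}
\label{sec:interp}

It remains to satisfy (\ref{avoid}) with $p_0$ single neurons. Almost every
choice will do, by a dimension count of the type used in \cite{amir}.

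\begin{thm}
\label{thm2}
Let $d,r,N\geq1$ and $p=(d+r-1)N-(d-1)$. For every $\Delta>0$ there are a
network $\Phi$ of the form (\ref{network}), with $d-1+\lceil 4R/\Delta\rceil$
neurons in the first layer and $p$ neurons in the second, and vectors
$w_1,\ldots,w_p\in\R^r$, such that
\[
V_m(y)=w_m\,\Phi_m(y),\qquad m=1,\ldots,p,
\]
is an $(N,\Delta)$-interpolating family. The same holds for a $\tanh$ network
with three hidden layers of widths $d$, $d$ and $p$.

In particular, for $r=1$ we obtain $\Phi:Q\to\R^{d(N-1)+1}$ that maps any $N$
points that are $\Delta$-separated to linearly independent vectors.
\end{thm}
\textbf{Proof:}
Consider a neuron $f(x)=w\tanh(a\cdot x+b)$ with $w\in\R^r$, $a\in\R^d$ and
$b\in\R$. We parametrize it by
\[
\theta=(w,a,\tanh b)\in\Theta=\R^{r}\times\R^d\times(-1,1)
\]
and put $D=\dim\Theta$. The $k$-th derivative of $\tanh$ has the form
$Q_k\circ\tanh$ with a polynomial $Q_k$ of degree $k+1$. For
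$\ell\in Z_0\setminus\{0\}$ this gives
\begin{equation}
\label{witness}
\ell(\Pi f)=\sum_{0\leq\beta_1,\ldots,\beta_d<N}
\frac{Q_{|\beta|}(\tanh b)}{\beta!}\;\ell(x^\beta w)\;a^\beta .
\end{equation}
Since $\ell=\ell\circ\Pi$, at least one of the linear forms
$w\mapsto\ell(x^\beta w)$ in this sum is nonzero. Thus (\ref{witness}) is a
nonzero polynomial in $\theta$, and its zero set has dimension at most $D-1$.

Let $E$ be the semialgebraic set of all $(\ell,\theta_1,\ldots,\theta_p)$ such
that $\ell\in Z_0$, $\|\ell\|=1$ and (\ref{witness}) vanishes at every
$\theta_m$. As $Z_0$ is a cone of dimension at most $p$, we have
\[
\dim E\leq (p-1)+p\,(D-1)<pD .
\]
So the projection of $E$ to $\Theta^p$ has measure zero. We choose
$(\theta_1,\ldots,\theta_p)$ outside of it. The corresponding neurons satisfy
(\ref{avoid}). By Theorem \ref{thm1}, the maps
\[
V_m(y)=w_m\tanh\bigl(a_m\cdot\psi(y)+b_m\bigr)
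\]
are $(N,\Delta)$-interpolating if $\varepsilon$ is small and $h$ is
sufficiently steep.

For depth two, let $\zeta$ be the componentwise $\tanh$ and take $h$ from Lemma
\ref{lemma1}, part 1. Then $\psi$ is an affine function of the outputs of
$d-1+\lceil4R/\Delta\rceil$ neurons. This affine function can be absorbed into
$A^{(2)}$ and $b^{(2)}$. For depth three, let $\zeta$ be the componentwise
$\tanh\circ\tanh$ and take $h$ from Lemma \ref{lemma1}, part 2. The last
assertion follows from (\ref{dual}).
\hfill$\Box$

\begin{rem}
\label{activation}
The hyperbolic tangent is not essential. Let $r=1$, and let $\tilde\sigma$ be
continuous, not a polynomial, and strictly monotone on an open interval $I$.
This includes the ReLU. In the proof we may assume $b_1\neq0$. For small
$\varepsilon$ and large $K$, the function $\Phi_1$ is then close to the nonzero
constant $\tanh b_1$. For suitable $\kappa,\kappa'\neq0$, the functions
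$\kappa\Phi_1$ and $\kappa\Phi_1+\kappa'\Phi_m$, $m\geq2$, have values in
$\tilde\sigma(I)$, and they span the same space as the $\Phi_m$. Write them as
$\tilde\sigma\circ g_m$ with continuous $g_m$. By \cite{leshno}, the $g_m$ are
uniform limits of $\tilde\sigma$-networks with one hidden layer. The separated
configurations form a compact set, so the interpolation property survives small
uniform perturbations. Hence $d(N-1)+1$ neurons in the second layer also
suffice for $\tilde\sigma$, with a wider first layer.
\end{rem}

\subsection{A matching lower bound}

For $r=1$ the next theorem is the bound (\ref{chisholm}) of \cite{cohenhandel}
and \cite{chisholm}. We need to know that the obstruction occurs on a compact
set of configurations, and we need general $r$. We therefore include a short
proof. It uses the classical configurations of iterated antipodal pairs, see
\cite[Section 2]{bcclz}.

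\begin{thm}
\label{thm3}
Assume that $q=d+r-1$ is divisible by a power of two that is at least $d$. Then
there is a compact set $\mathcal X$ of configurations of $N$ distinct points in
the interior of $Q$ with the following property. If continuous maps
$V_1,\ldots,V_p:Q\to\R^r$ interpolate at every configuration in $\mathcal X$,
then
\[
p\geq qN-(d-1)\,\alpha(N).
\]
Under this assumption on $d$ and $r$, the number $p$ in Theorem \ref{thm2} is
therefore minimal if $N$ is a power of two and $\Delta$ is small.
\end{thm}
\textbf{Proof:}
Let $\xi$ be a real vector bundle over a closed manifold, with a total space of
dimension $n$. Let $P(\xi)$ be its projective bundle, and let
$\omega\in H^1(P(\xi);\mathbb F_2)$ be the class of the tautological line
bundle. We call $\xi$ \emph{essential} if
$\langle\omega^{n-1},[P(\xi)]\rangle=1$.

Since $\dim P(\xi)=n-1$, the tautological bundle is classified by a smooth map
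to $\R P^{n-1}$. This gives a map $g$ from the total space of $\xi$ to $\R^n$
that commutes with real scalars and is smooth and nonzero away from the zero
section. The bundle is essential exactly if the classifying map has odd degree,
that is, if a nonzero regular value of $g$ has an odd number of preimages.
Taking products of such maps shows that products of essential bundles are
essential.

Let $B_0$ be a point and $\xi_0=\R^r$. Define inductively
\[
B_{k+1}=S^{d-1}\times_{\mathbb Z_2}(B_k\times B_k),\qquad
\xi_{k+1}=S^{d-1}\times_{\mathbb Z_2}(\xi_k\times\xi_k),
\]
where $\mathbb Z_2$ acts antipodally on the sphere and exchanges the two
factors. The total space of $\xi_k$ has dimension $n_k=2^kq-(d-1)$.

Clearly $\xi_0$ is essential. Assume that $\xi_k$ is essential, and put
$n=n_k$. The map $g\times g$ induces a map from $\xi_{k+1}$ to the bundle
\[
\xi'=S^{d-1}\times_{\mathbb Z_2}(\R^n\times\R^n)\cong \R^n\oplus\eta^{\oplus n}
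\]
over $\R P^{d-1}$, where $\eta$ is the tautological line bundle. The resulting
map $P(\xi_{k+1})\to P(\xi')$ pulls $\omega$ back to $\omega$, and a count of
preimages shows that its degree is odd. By the projective bundle formula, the
top power of $\omega$ on $P(\xi')$ is given by the dual Stiefel--Whitney class
$\bar w_{d-1}(\xi')$. This is the coefficient of $x^{d-1}$ in $(1+x)^{-n}$,
which modulo two equals
\[
\binom{n+d-2}{d-1}=\binom{2^kq-1}{d-1}.
\]
By assumption, $q$ is divisible by some $2^t>d-1$. So the last $t$ binary
digits of $2^kq-1$ are ones, and the binomial coefficient is odd by Lucas's
theorem. Hence all $\xi_k$ are essential.

To each point of $B_k$ we assign a set of $2^k$ points in $\R^d$. We start with
$\{0\}$ and use the rule
\[
[v,X,X']\mapsto (X+3^kv)\cup(X'-3^kv).
\]
By induction, the sets for $B_k$ lie in the Euclidean ball of radius
$(3^k-1)/2$, so these unions are disjoint. The fibre of $\xi_k$ is the space of
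weights $c^x\in\R^r$ attached to the points $x$ of the set.

Now write $N=2^{k_1}+\ldots+2^{k_a}$ with $a=\alpha(N)$. The bundle
$\xi=\xi_{k_1}\times\ldots\times\xi_{k_a}$ is essential, and its total space
has dimension $n=qN-(d-1)\,a$. We scale and translate the $a$ families of sets
into disjoint balls in the interior of $Q$. Their unions form the compact set
$\mathcal X$. If the $V_m$ interpolate at every $X\in\mathcal X$, then by
(\ref{dual}) the continuous map
\[
(X,c)\mapsto\Bigl(\sum_{x\in X}c^x\cdot V_m(x)\Bigr)_{m=1}^p
\]
is linear and injective on each fibre of $\xi$. It induces a map
$P(\xi)\to\R P^{p-1}$ that pulls the generator of the cohomology back to
$\omega$. Since $\omega^{n-1}\neq0$, we obtain $p\geq n$.
\hfill$\Box$

\begin{rem}
In every dimension $d$, the assumption of Theorem \ref{thm3} holds for
infinitely many $r$. For instance, force fields in $\R^3$ that depend on
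position and velocity have $d=6$ and $r=3$. For $N$ a power of two and small
$\Delta$, the minimal number of such fields is exactly $8N-5$.
\end{rem}

\begin{rem}
Theorem \ref{thm1} also gives exact values for complex interpolation. Let $d$
be odd and put
\[
p=\frac{d+1}{2}\,(N-1)+1 .
\]
For every $\Delta>0$ there are $p$ continuous functions $Q\to\mathbb C$ whose
complex span interpolates at all $\Delta$-separated sets of $N$ points. If $N$
is an odd prime and $\Delta$ is small, fewer functions do not suffice.

For the first statement, identify $\mathbb C$ with $\R^2$, so that $r=2$ and
$p_0=2p$. For $\ell\in Z_0\setminus\{0\}$, the equations $\ell(g)=\ell(ig)=0$
define a subspace of real codimension two in $\Pol_N$. As in the proof of
Theorem \ref{thm2}, it follows that $g_1,ig_1,\ldots,g_p,ig_p$ satisfy
(\ref{avoid}) for almost all $g_1,\ldots,g_p\in\Pol_N$.

The second statement follows from the Chern class argument of \cite{bclz}. Let
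$B$ be the quotient of the space of ordered configurations of $N$ points in
$\R^d$ by $\mathbb Z_N$. By a theorem of F.~Cohen \cite{cohen}, the map
$H^i(B\mathbb Z_N;\mathbb F_N)\to H^i(B;\mathbb F_N)$ is injective for
$i\leq(d-1)(N-1)$. The bundle of complex weights has the total Chern class
$1-x^{N-1}$, where $x$ generates $H^2(B\mathbb Z_N;\mathbb F_N)$. The inverse
of this class is nonzero in degree $(d-1)(N-1)$. Since the coefficients form a
field, this is already true on a compact subset of $B$, which we scale into
$Q$. There, a complement of the bundle in a trivial bundle has rank at least
$(d-1)(N-1)/2=p-N$.
\end{rem}

\section{Exact ensemble tracking}
\label{sec:exact}

We return to the differential equation. In addition to (\ref{ode}), we consider
the system
\begin{equation}
\label{scalar}
y'(t)=L\,y(t)+\sum_{m=1}^{p}u_m(t)\,V_m(y(t)),
\end{equation}
where also the output directions are frozen and each vector field has one
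scalar control. Tracking is defined as for (\ref{ode}). Our main result is the
following.

\begin{thm}
\label{thm4}
Let $d,N\geq1$.
\begin{enumerate}
\item For every $\Delta>0$ there is a network (\ref{network}) with
$p=d(N-1)+1$ neurons in the second layer that tracks all
$(N,\Delta)$-ensembles. The control $W$ can be chosen continuous and such that
\begin{equation}
\label{apriori}
\|W(t)\|\leq C\,\max_{j}\|(y^j)'(t)-L\,y^j(t)\|_\infty,\qquad t\in[0,T],
\end{equation}
where $C$ depends only on $d$, $N$, $R$ and $\Delta$.
\item If $d$ is a power of two, then
\[
d(N-1)+1-(d-1)(\alpha(N)-1)\;\leq\; p^*(d,N)\;\leq\; d(N-1)+1 .
\]
If $N$ is also a power of two, then $p^*(d,N)=d(N-1)+1$.
\item For every $\Delta>0$ there are $p=(2d-1)N-(d-1)$ vector fields
$V_m=w_m\Phi_m$, with $\Phi$ as in (\ref{network}), for which (\ref{scalar})
tracks all $(N,\Delta)$-ensembles. The controls can be chosen continuous and
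satisfy a bound of the form (\ref{apriori}).
\end{enumerate}
\end{thm}

\begin{rem}
The networks are Lipschitz continuous, so $y^j$ is the only solution with the
initial state $y^j(0)$. For $d\geq2$, any two ordered configurations of $N$
distinct points in the interior of $Q$ can be joined by an
$(N,\Delta)$-ensemble for some $\Delta>0$. Thus Theorem \ref{thm4} includes
exact ensemble controllability.

The lower bound passes to higher dimensions by restriction to a subspace. For
$d\geq4$ and $N\geq4$ it gives $p^*(d,N)\geq4N-3\alpha(N)>2N$. So the width
$2N$ of \cite{gugat} is possible only because the hidden layers there are
adapted to the ensemble.
\end{rem}
\textbf{Proof:}
\emph{1.} Take $\Phi$ from Theorem \ref{thm2} with $r=1$. For a given ensemble,
let $P(t)$ be the $p\times N$ matrix with the columns $\Phi(y^j(t))$. Let
$U(t)$ be the $d\times N$ matrix with the columns $(y^j)'(t)-L\,y^j(t)$. Since
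$P(t)$ has rank $N$, the control
\[
W(t)=U(t)\,\bigl(P(t)^\top P(t)\bigr)^{-1}P(t)^\top
\]
is well defined and continuous. It satisfies $W(t)P(t)=U(t)$, which is
(\ref{ode}) for all $j$. The $\Delta$-separated configurations in $Q$ form a
compact set. Hence the smallest singular value of $P(t)$ has a positive lower
bound that does not depend on $t$ or on the ensemble. This proves
(\ref{apriori}).

\emph{2.} The upper bound follows from part 1. For the lower bound, take
$\mathcal X$ from Theorem \ref{thm3} with $r=1$. By compactness, there is
$\Delta>0$ such that all configurations in $\mathcal X$ are
$2\Delta$-separated. Let $\Phi:Q\to\R^p$ be continuous and track all
$(N,\Delta)$-ensembles.

Suppose that $\sum_j c^j\,\Phi(x^j)=0$ for some
$\{x^1,\ldots,x^N\}\in\mathcal X$ and real numbers $c^j$. Let $e_1$ be the
first unit vector. For small $\delta>0$, the trajectories
\[
y^j(t)=x^j+\delta\,\tanh(t/\delta)\,\bigl(L\,x^j+c^j e_1\bigr)
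\]
form an $(N,\Delta)$-ensemble. So there is a bounded control with
\[
\sum_{j}c^j\bigl((y^j)'(t)-L\,y^j(t)\bigr)=W(t)\sum_j c^j\,\Phi(y^j(t))
\]
for almost all $t$. As $t\to0$, the left-hand side tends to
$\sum_j(c^j)^2\,e_1$ and the right-hand side tends to zero. Hence all $c^j$
vanish. Thus the components of $\Phi$ interpolate at every configuration in
$\mathcal X$, and Theorem \ref{thm3} gives $p\geq dN-(d-1)\alpha(N)$.

\emph{3.} Take the $V_m$ from Theorem \ref{thm2} with $r=d$. For every $t$, the
linear system (\ref{interpolation}) with the nodes $y^j(t)$ and the data
$v^j=(y^j)'(t)-L\,y^j(t)$ has full row rank. Its solution of minimal Euclidean
norm is continuous in $t$, and the bound follows from compactness as in part 1.
\hfill$\Box$

\section{Example: Explicit features of width $dN$}
\label{sec:exa}

The weights in Theorem \ref{thm2} come from genericity and compactness. For
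$r=1$ and at the price of $d-1$ further features, we can write down a map
$\Phi$. It shows directly that general position can be beaten by one feature
per node. The use of disjoint ranges for different cells is familiar from
superposition theorems, see \cite{ostrand}.

Let $d\geq2$. Triangulate $[-R,R]^{d-1}$ by simplices of diameter less than
$\Delta/2$. Number the vertices by $i=1,2,\ldots$, and let $\lambda_i$ be the
piecewise linear hat functions. They add up to one, and at most $d$ of them are
nonzero at any point. Define
\[
\Phi_m(\bar y,s)=\sum_i\lambda_i(\bar y)\,(2i+\tanh s)^{m-1},\qquad
m=1,\ldots,dN .
\]

Let $y^j=(\bar y^j,s^j)$, $j=1,\ldots,N$, be $\Delta$-separated, and let
$v^j\in\R^d$ be the desired values. For each pair $(i,j)$ with
$\lambda_i(\bar y^j)>0$ put
\[
x_{ij}=2i+\tanh s^j .
\]
There are at most $dN$ such pairs, and the numbers $x_{ij}$ are distinct.
Indeed, $x_{ij}=x_{kl}$ implies $i=k$ and $s^j=s^l$. Then $\bar y^j$ and
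$\bar y^l$ both have distance less than $\Delta/2$ from the vertex $i$, and the
separation forces $j=l$.

By Lagrange interpolation in one variable, there is a polynomial
$P(x)=\sum_{m=1}^{dN}w^m x^{m-1}$ with $w^m\in\R^d$ such that $P(x_{ij})=v^j$
for all these pairs. The matrix $W$ with the columns $w^m$ satisfies
\[
W\,\Phi(y^j)=\sum_i\lambda_i(\bar y^j)\,P(2i+\tanh s^j)=v^j,\qquad
j=1,\ldots,N .
\]

As a numerical illustration take $d=8$ and $N=1024$. General position gives
$9216$ features and \cite{bjjm} gives $9207$. The explicit map has $8192$
features. By Theorem \ref{thm4}, the minimum for small $\Delta$ is $8185$.

\section{Conclusion}

One frozen $\tanh$ network of depth two with $d(N-1)+1$ neurons in its second
layer tracks all ensembles of $N$ trajectories in a cube that keep a given
distance. If $d$ and $N$ are powers of two and the distance is small, no frozen
architecture does so with a narrower last layer. As in \cite{gugat}, the
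control is found by linear algebra and obeys an a priori bound. Here the
hidden layers, too, are independent of the ensemble.

The result also has a consequence for Borsuk's problem. A lower bound for
$N$-regular maps on $\R^d$ cannot exceed $d(N-1)+1$ if its proof uses
independence only on a fixed compact set of configurations. This applies in
particular to the bounds from Stiefel--Whitney classes. Whether a single
continuous map into $\R^{d(N-1)+1}$ can serve all distances is not decided by
our construction, since no positive continuous function is $(K,\Delta)$-steep
for every $\Delta>0$.

Two further questions remain open. If $d$ is not a power of two, our upper and
lower bounds for $p^*(d,N)$ can differ by a factor close to two for large $N$.
For $d=3$ they read $2N-\alpha(N)\leq p^*(3,N)\leq 3N-2$. Moreover, steep
functions take extremely small values, and we have no useful estimate for the
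constant $C$ in (\ref{apriori}). For numerical work one would like to know how
much additional width is needed to keep this constant moderate.

\end{document}
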